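# Sharp moment conditions for random slopes in linear mixed-effects models with continuous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** The oracle property of distribution-free random-effects selection is usually obtained from four moments of the effects and the errors. We determine how far this assumption can be weakened for random slopes. The dimensions are fixed, and the groups have a common size $l$. The covariates are independent of the effects and errors and have a regular continuous distribution, such as a nonsingular normal one. Suppose that $l$ exceeds the number of active random effects by $\nu\ge1$ and that the effects have four moments. If the errors are independent and have $r$ moments, the covariance matrix of the slopes is root-$n$ estimable throughout the model exactly when $rl+\nu\ge4$. If the errors may be arbitrarily dependent within groups, the condition is $r+\nu\ge4$. Thus four spare observations per group make error moments unnecessary, and three do not. We also find the exact minimax rates of estimation and selection below these thresholds. The procedures require a scale bound and a region where the covariate density is smooth, but no distribution has to be known.

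**Keywords** Linear mixed-effects models · Random effects selection · Heavy tails · Minimax lower bound · Oracle property

## 1 Introduction

Consider $n$ groups of $l$ observations satisfying

$$y_i=x_i\beta+\iota a_i\mathbf 1+z_ib_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Here $x_i$ and $z_i$ are observed $l\times p$ and $l\times q$ matrices, and $\mathbf 1$ is the vector of ones. The known number $\iota\in\{0,1\}$ indicates whether the model has a random intercept $a_i$. The random slopes $b_i$ have mean zero and covariance matrix $D=(d_{jj'})$. The covariates $w_i=(x_i,z_i)$, the effects $(a_i,b_i)$ and the error vector $\varepsilon_i$ are mutually independent, and the groups are i.i.d. We want to find the active set $S=\{j:d_{jj}>0\}$ and to estimate $D$, with $l,p,q$ fixed.

Penalized likelihood methods for this problem, such as those of Bondell et al. (2010), Ibrahim et al. (2011) and Fan and Li (2012), start from parametric distributions. Moment methods do not. Wu and Zhu (2010) estimated moments from the residuals orthogonal to $z_i$. Wu et al. (2017) developed this device into a two-stage selector, whose oracle property assumes four moments of both the effects and the errors. Hermann and Holzmann (2023) selected variances in random coefficient regression, also under four moments. Ahn et al. (2012) and Chen et al. (2026) used only products of distinct observations. For independent errors, such products have finite variance under two error moments, although the high-dimensional theory of Chen et al. assumes sub-Weibull tails. Botosaru and Powell (2026) characterized the designs that identify moments of random coefficients, and derived root-$n$ estimates from conditional moments of the responses. Robust estimates, such as those of Agostinelli and Yohai (2016), tolerate outliers but are calibrated to normal or elliptical models.

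These results do not say how many error moments are necessary. For a fixed coefficient, independence of the errors and the covariates can replace moment assumptions; see, for example, d'Orsi et al. (2021). A variance is harder to estimate. Rare large effects contribute to it, so large responses cannot simply be discarded. The question is how often an error vector can imitate an effect of size $M$.

Suppose that at most $t$ slopes are active, and call $\nu=l-t-\iota\ge1$ the number of *spare observations*. Suppose also that the errors have $r$ moments and form $m$ independent blocks within each group. Independent errors have $m=l$, and arbitrary dependence corresponds to $m=1$. An imitation requires a large error in every block, which has probability $O(M^{-rm})$. It also requires the error vector to lie near a subspace of codimension $\nu$ that moves with the covariates, which has probability of order $M^{-\nu}$. We prove that the resulting exponent $rm+\nu$ governs the problem. Under the design conditions (C1) and (C2) in the Appendix, and with a given scale bound, the results are as follows.

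- With four moments of the effects, the minimax rate for $D$ is $n^{-2/(8-\min(rm+\nu,4))}$. This is also the order of the smallest variance that can be selected reliably. The theorems cover any number $k>2$ of moments of the effects.
- If $rm+\nu<4$, every sequence of estimates fails to be root-$n$ consistent at some fixed distribution. This holds even when $\beta$, $S$ and the error law are known.
- If $rm+\nu\ge4$ and the effects have four moments, one procedure has the oracle property without knowing $t$, $r$ or $m$. Inactive candidates do not use up spare observations.
- For i.i.d. centered normal rows of covariates and $l\ge q+\iota+4$, a closed-form estimate is asymptotically normal for every error law, provided the effects have four moments.

Section 2 gives the lower bounds, and Sect. 3 constructs estimates that attain them. Section 4 treats tuning and the oracle property. Section 5 discusses the scope of the results. The conditions and proofs are in the Appendix.

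## 2 Lower bounds

### 2.1 The model class

Write $|\cdot|$ for the Euclidean or Frobenius norm. If $\iota=1$, put $\bar z=(\mathbf 1,z)$ and $\bar b=(a,b^\top)^\top$. If $\iota=0$, put $\bar z=z$ and $\bar b=b$. Fix $L\ge1$, $k>2$, $r\ge0$ and integers

$$1\le m\le l,\qquad 1\le t\le t^*:=\min(q,l-\iota-1).$$

For a fixed law of the covariates, let $\mathcal P=\mathcal P(t,k,r,m)$ consist of the models (1) with the following properties.

1. $|\beta|\le L$, $E\bar b_i=0$, $E|\bar b_i|^k\le L^k$, and $S$ has at most $t$ elements.
2. The coordinates of $\varepsilon_i$ can be divided into $m$ nonempty, mutually independent blocks.
3. $P(|\varepsilon_i|>L)\le1/4$. If $r>0$, then also $E|\varepsilon_{ij}|^r\le L^r$ for every $j$.

The errors need not be centered, symmetric or continuous. For $r=0$ and $m=1$, every error law is allowed once $L$ is large enough. Define

$$\nu=l-t-\iota,\qquad \kappa=rm+\nu,\qquad \gamma=\min(\kappa,k,4),\qquad \delta_n=n^{-(k-2)/(2k-\gamma)}. \tag{2}$$

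Then $\delta_n=n^{-1/2}$ exactly when $k\ge4$ and $\kappa\ge4$.

The lower bounds use an integrability condition (C2) on the design. The upper bounds use condition (C1), which asks for a smooth positive covariate density on a suitable known open set. Both hold for every nonsingular normal law of $w_i$, however strongly $x_i$ and $z_i$ are correlated. Constants $c,C>0$ may depend on the design law, the dimensions and the parameters of the class, but not on $n$ or on the member of $\mathcal P$.

### 2.2 Limits of estimation and selection

**Theorem 1** *Assume (C2). For every $n$ there are $P_0,P_1\in\mathcal P$, with $\beta=0$ and the same symmetric error law, such that:*

*(a) $D=0$ under $P_0$, whereas $d_{11}=\dots=d_{tt}\ge c\delta_n$ under $P_1$;*

*(b) the two laws of the sample have total variation distance at most $1/2$.*

*Consequently, all estimates $\hat D$ and selectors $\hat S$ satisfy*

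$$\max_{P\in\{P_0,P_1\}}P(|\hat D-D|\ge c\delta_n/2)\ge\tfrac14,\qquad \max_{P\in\{P_0,P_1\}}P(\hat S\ne S)\ge\tfrac14 .$$

The distributions in Theorem 1 change with $n$, whereas an oracle property concerns a fixed distribution. The next result covers that case.

**Theorem 2** *Assume (C2) and $\gamma<4$. There is a fixed symmetric error law with the following property. For every sequence of estimates $\hat D_n$, some fixed $P\in\mathcal P$ with this error law, $\beta=0$ and $S=\{1,\dots,t\}$ satisfies*

$$\limsup_{n\to\infty}P\{|\hat D_n-D|\ge c\delta_n(\log n)^{-2m}\}\ge\tfrac14 .$$

*In particular, $\sqrt n(\hat D_n-D)$ is not bounded in probability under $P$.*

When $m=l$, the errors constructed in both theorems are i.i.d., as in Wu et al. (2017).

## 3 Methodology development

Assume (C1), and let $f$ be the covariate density on the known bounded open set $\mathcal O=\mathcal O_x\times\mathcal O_z$. For a function $g(w,y)$ that vanishes when $w$ is outside a compact subset of $\mathcal O$, define

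$$I(g)=E\frac{g(w_1,y_1)}{f(w_1)}=\int E\,g(w,x\beta+\bar z\bar b_1+\varepsilon_1)\,dw .$$

Put $N_0=l(p+q)$ and $n_1=\lfloor n/2\rfloor$. Let $\hat f$ be a kernel density estimate based on $\{w_i:i>n_1\}$, with bandwidth $n^{-1/(3N_0)}$ and an even, bounded, compactly supported kernel of order $2N_0$. We estimate $I(g)$ by

$$\hat I(g)=\frac1{n_1}\sum_{i\le n_1}\frac{g(w_i,y_i)}{\tilde f(w_i)},\qquad \tilde f=\max(\hat f,1/\log n).$$

This is a split-sample form of the integration method studied by Delyon and Portier (2016). Choose $B$ such that $|x|+|\bar z|\le B$ on $\mathcal O$, and set $\theta=\{8L(1+B)\}^{-1}$.

### 3.1 Selection of fixed effects

The fixed effects can be handled by integration by parts, as in Stoker (1986). Let $\varphi$ be a smooth probability density with compact support in $\mathcal O$. Write $\partial_j$ for differentiation in the $(1,j)$ entry of $x$, and $y_{(1)}$ for the first coordinate of $y$. Define

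$$\hat\beta_j=-\frac{\hat I\{\partial_j\varphi(w)\sin(\theta y_{(1)})\}}{\theta\max[\hat I\{\varphi(w)\cos(\theta y_{(1)})\},1/8]} .$$

**Theorem 3** *Under (C1), $\sup_{\mathcal P}E|\hat\beta-\beta|^2\le C/n$ for all large $n$.*

The fixed effects are then selected by thresholding $\hat\beta$.

### 3.2 Selection of random effects

The main step is to estimate a smoothed histogram of the random slopes. The errors and the fixed effects enter its expectation only through one positive factor, common to all cells. For a lattice $\Lambda=(\Delta\mathbb Z)^q$, let $\Lambda(t,M)$ be the set of $u\in\Lambda$ that have at most $t$ nonzero coordinates and satisfy $|u|\le M$.

**Proposition 1** *Assume (C1). From $\mathcal O$, $L$, $\iota$ and the dimensions one can construct a spacing $\Delta>0$, a Schwartz function $H(v)=\prod_{j=1}^qH_1(v_j)$, and functions $T_u(w,y)$, $u\in\Lambda$. The $T_u$ vanish for $w$ outside a common compact subset of $\mathcal O$, and the following hold.*

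*(a) $H_1$ vanishes on $\Delta\mathbb Z\setminus\{0\}$, and $\sum_{u\in\Lambda}Q(u)H(v-u)=Q(v)$ for every polynomial $Q$.*

*(b) For each $P\in\mathcal P$ there is $c_P\in[1/4,1]$ such that*

$$I(T_u)=c_P\,EH(b_1-u)\qquad\text{for all }u\in\Lambda .$$

*(c) The function $\sum_{u\in\Lambda(t,\infty)}|T_u|$ is bounded. Uniformly over $\mathcal P$ and $M\ge1$,*

$$I\Big[\Big\{\sum_{u\in\Lambda(t,M)}|u|^2|T_u|\Big\}^2\Big]\le CM^{4-\gamma}.$$

The construction uses Fourier inversion across covariate values, a familiar idea in random coefficient models (Beran et al. 1996; Gaillac and Gautier 2022). What is needed here is its combination with the sharp variance bound (c).

For $\mathcal U\subset\Lambda$, set

$$g_0=\sum_{u\in\mathcal U}T_u,\qquad g_2=\sum_{u\in\mathcal U}uu^\top T_u,\qquad \hat D(\mathcal U)=\frac{\hat I(g_2)}{\max\{\hat I(g_0),1/8\}} . \tag{3}$$

This estimate does not use $\hat\beta$, so the two selections are completely separate.

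**Theorem 4** *Assume (C1). For all large $n$ and all $M\ge1$, the estimate $\hat D=\hat D(\Lambda(t,M))$ satisfies*

$$\sup_{\mathcal P}E|\hat D-D|^2\le C\,(M^{4-2k}+M^{4-\gamma}/n). \tag{4}$$

*For $M=n^{1/(2k-\gamma)}$ the bound is $C\delta_n^2$. With this choice, the selector $\hat S=\{j:\hat d_{jj}>\lambda_n\}$ satisfies $P(\hat S\ne S)\le C\delta_n^2/\lambda_n^2$ for every $P\in\mathcal P$ whose nonzero slope variances exceed $2\lambda_n$.*

Theorems 1 and 4 match without a logarithmic loss. Table 1 displays the case $k=4$.

**Table 1** Sharp requirements under (C1) and (C2) when the effects have four moments

| Spare observations $\nu$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| Error moments needed for root-$n$, independent errors | $3/l$ | $2/l$ | $1/l$ | none |
| Error moments needed for root-$n$, dependent errors | 3 | 2 | 1 | none |
| Minimax rate without error moments | $n^{-2/7}$ | $n^{-1/3}$ | $n^{-2/5}$ | $n^{-1/2}$ |

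### 3.3 A closed form for normal covariates

Suppose now that the rows of $w_i$ are i.i.d. centered normal vectors, and that a row of $z_i$ has a nonsingular covariance matrix. If $\iota=1$, first replace each group by $l-1$ orthonormal contrasts. This removes the intercept and preserves the assumption on the rows.

Let $\nu_0=l-q-\iota$, and define

$$\tilde b_i=(z_i^\top z_i)^{-1}z_i^\top y_i,\qquad R_i=|y_i-z_i\tilde b_i|^2 .$$

Thus $R_i$ is the squared length of the orthogonalized response of Wu et al. (2017). Fix any $R_0>0$ and put $J_i=1(R_i\le R_0)$. Let $\tilde\mu$ be the average of the $\tilde b_i$ with $J_i=1$. When $\sum_iJ_i>0$, define

$$\tilde D=\frac1{\sum_iJ_i}\sum_{i=1}^n\Big[J_i(\tilde b_i-\tilde\mu)(\tilde b_i-\tilde\mu)^\top-\frac{R_i}{\nu_0}\min\Big(1,\frac{R_0}{R_i}\Big)^{\nu_0/2}(z_i^\top z_i)^{-1}\Big]. \tag{5}$$

Otherwise put $\tilde D=0$. For $R_0=\infty$ this is essentially the estimate of Swamy (1970). For finite $R_0$, the discarded groups still contribute to the second term, and this makes the correction for the errors exact.

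**Theorem 5** *Under these assumptions on the covariates, suppose that $\nu_0\ge4$ and $E|b_1|^4<\infty$. For every $\beta$, every law of $\varepsilon_1$ and every finite $R_0>0$, $\sqrt n(\tilde D-D)$ converges in law to a centered normal matrix.*

## 4 Selection of tuning parameters

The choice of $\mathcal U$ in Theorem 4 depends on $t$, $r$ and $m$. These are not needed for the oracle property.

*Step 1.* Compute $\hat\beta$ and $\hat D=\hat D(\Lambda(t^*,n^{1/7}))$.

*Step 2.* Put $\beta_j^*=\hat\beta_j1(|\hat\beta_j|>n^{-1/4})$ and $\hat S=\{j:\hat d_{jj}>n^{-1/4}\}$.

*Step 3.* If $\hat S$ has at most $t^*$ elements, let $D^*=\hat D(\mathcal U)$, where $\mathcal U$ consists of all lattice points supported on $\hat S$. Otherwise let $D^*=0$.

**Theorem 6** *Assume (C1), and let $P$ be a fixed member of $\mathcal P(t,4,r,m)$ for some $t\le t^*$, $r$ and $m$.*

*(a) Sparsity: with probability tending to one, $\beta^*$ has the support of $\beta$, $\hat S=S$, and $D^*$ equals the estimate that Step 3 would give with $S$ known.*

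*(b) Asymptotic normality: if $rm+l-t-\iota\ge4$, then $\sqrt n(\beta^*-\beta,\,D^*-D)$ has a centered normal limit.*

Normal limits are allowed to be singular. Under (C2), Theorem 2 shows that no procedure can weaken the inequality in (b).

## 5 Discussion

For random slopes with continuous covariates, the two fourth-moment assumptions of Wu et al. (2017) play different roles. The assumption on the effects is necessary for the root-$n$ rate, while the assumption on the errors can always be reduced when $\nu\ge1$. Their first example, in its setting with $l=5$, has a random intercept and two active slopes. The sharp requirement for that design is an error moment of order $2/5$. Their other settings have $l=10$ and at most three active effects, so they need no error moment.

The upper bounds rely on continuous variation of the covariates and on their independence from the effects and errors. They do not cover fixed or discrete designs, growing dimensions, or $\nu\le0$. The variance of the random intercept is treated as a nuisance parameter; when $m=1$ it is not identified. We have determined rates and have not studied efficiency or finite-sample performance. Estimate (3) serves to show that the lower bounds are attained, whereas (5) is easy to compute.

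## 6 Appendix

The design conditions are as follows.

**(C1)** The law of $w_1$ has a positive, infinitely differentiable density $f$ on a known nonempty product $\mathcal O_x\times\mathcal O_z$ of bounded open sets. Some $z\in\mathcal O_z$ satisfies $\operatorname{rank}\bar z<l$.

**(C2)** Let $Z$ consist of the first $\bar t=t+\iota$ columns of $\bar z_1$. Then $E\{(1+|Z|)^K\det(Z^\top Z)^{-1/2}\}<\infty$ for every $K$.

The rank requirement in (C1) is automatic if $l>q+\iota$ or $0\in\mathcal O_z$. Condition (C2) holds if the density of $z_1$ is bounded by a multiple of a centered isotropic normal density. Indeed, under that normal law $\det(Z^\top Z)$ is a constant times a product of independent $\chi^2$ variables, each with at least $\nu+1\ge2$ degrees of freedom. Its power $-3/4$ is therefore integrable, and Hölder's inequality applies. Hence nonsingular normal covariates and independent $U(-2,2)$ covariates satisfy both conditions.

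### 6.1 Proofs of the lower bounds

Let $h$ be the probability density proportional to $(1+|v|)^{-r-2}$, and put $h_s(v)=s^{-1}h(v/s)$. Fix a division of $\{1,\dots,l\}$ into $m$ nonempty blocks and a number $s_0\in(0,1)$.

For a probability measure $\lambda$ on $[s_0,\infty)$, generate the errors as follows. Draw one scale for each block, independently from $\lambda$. Given the scales, draw the coordinates independently, using $h_s$ in a block with scale $s$. Call the resulting density $F_\lambda$. It is symmetric, and it gives i.i.d. errors when $m=l$.

Let $U_M$ be the uniform law on $[-M,M]^{\bar t}$ and $U_0$ the point mass at zero. A law $G$ on $\mathbb R^{\bar t}$ will describe the effects attached to $Z$. The other effects and $\beta$ are zero.

**Lemma 1** *Assume (C2). Let $M\ge1$, $\lambda(\{M\})\ge\eta>0$, $G(\{0\})\ge1/2$ and $0<\rho\le1/2$. With error density $F_\lambda$, the laws of the sample under $G$ and under $G+\rho(U_M-U_0)$ have total variation distance at most $1/2$ whenever*

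$$n\min(\rho,\ \rho^2\eta^{-m}M^\nu)\le c_0. \tag{6}$$

*The constant $c_0>0$ does not depend on $n,M,\lambda,\eta,G$ or $\rho$.*

*Proof* Put $F=F_\lambda$ and $F'(y)=\int F(y-Zu)\,U_M(du)$. We first bound $F'/F$. For all $s>0$ and all $v$,

$$h_s(v)\le C\{1+Mh_s(v)\}\,h_{s\vee M}(v). \tag{7}$$

This is clear if $s\ge M$. If $s<M$ and $|v|\le M$, it follows from $Mh_M(v)\ge h(1)$. If $s<M<|v|$, it follows from $h_s(v)\le2^{r+2}h_M(v)$.

For $u\in[-M,M]^{\bar t}$ we have $|(Zu)_j|\le C|Z|M$, and therefore

$$h_{s\vee M}(y_j-(Zu)_j)\le C(1+|Z|)^{r+2}h_{s\vee M}(y_j). \tag{8}$$

Next, for any scales $s_1,\dots,s_l\ge s_0$,

$$\int\prod_{j=1}^l\{1+Mh_{s_j}(y_j-(Zu)_j)\}\,U_M(du)\le\frac{CM^\nu(1+|Z|)^{\bar t}}{\det(Z^\top Z)^{1/2}}. \tag{9}$$

To see this, use the Cauchy–Binet formula to choose $\bar t$ rows of $Z$ whose determinant has absolute value at least $c\det(Z^\top Z)^{1/2}$. Each of the other $\nu$ rows contributes a factor of at most $CM$. Take the chosen coordinates of $Zu$ as new variables. Each lies in an interval of length $C|Z|M$, so its factor integrates to at most $C(1+|Z|)M$. The density $(2M)^{-\bar t}$ of $U_M$ cancels these $\bar t$ powers of $M$, which gives (9).

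The image of $\lambda$ under $s\mapsto s\vee M$ is at most $\eta^{-1}\lambda$. Combining (7)–(9) and integrating over the $m$ block scales gives

$$F'(y)\le C\eta^{-m}M^\nu(1+|Z|)^{(r+3)l}\det(Z^\top Z)^{-1/2}F(y).$$

Given the covariates, the response density under $G$ is at least $F/2$. The perturbation changes it by $\rho(F'-F)$. By (C2), the chi-squared divergence for one group therefore satisfies

$$\chi^2\le2\rho^2E\int\frac{(F'-F)^2}{F}\le2\rho^2E\sup_y\frac{F'(y)}{F(y)}\le C\rho^2\eta^{-m}M^\nu .$$

For $n$ groups, the total variation distance is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}$ by the Cauchy–Schwarz inequality. Coupling the effects shows that it is also at most $n\rho$. These two bounds prove the lemma. □

*Proof of Theorem 1* If $\gamma<4$, take $M=n^{1/(2k-\gamma)}$ and $\rho=c_1M^{-k}$. If $\gamma=4$, take $M=1$ and $\rho=c_1n^{-1/2}$. Let $\lambda$ put mass $\eta=\eta_0M^{-r}$ at $M$ and the remaining mass at $s_0$.

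All scales equal $s_0$ with probability at least $1-m\eta_0$. For $r>0$,

$$E|\varepsilon_{ij}|^r\le(s_0^r+\eta_0)\int|v|^rh(v)\,dv .$$

Small fixed $s_0$ and $\eta_0$ therefore make the error law admissible.

Use $G=U_0$ for $P_0$ and $(1-\rho)U_0+\rho U_M$ for $P_1$. Under $P_1$,

$$E|\bar b_1|^k\le C\rho M^k\le Cc_1,\qquad d_{jj}=\rho M^2/3=c_1\delta_n/3\quad(j\le t).$$

For $c_1\le1$ and $\gamma<4$, the left side of (6) is at most $Cc_1nM^{\min(k,\kappa)-2k}=Cc_1$. It is also at most $Cc_1$ when $\gamma=4$. Taking $c_1$ small proves (a) and (b).

By (b), the two error probabilities of any test between $P_0$ and $P_1$ sum to at least $1/2$. This gives both consequences. □

*Proof of Theorem 2* We mix over scales and randomize the effect law, following the usual route to individual lower bounds (Györfi et al. 2002, Chap. 3). For $j\ge1$, put

$$M_j=2^j,\qquad \eta_j=\eta_0j^{-2}M_j^{-r},\qquad \rho_j=c_1j^{-2m}M_j^{-k},\qquad n_j=\lfloor M_j^{2k-\gamma}\rfloor .$$

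Let $\lambda$ put mass $\eta_j$ at each $M_j$ and the rest at $s_0$. As before, $F_\lambda$ is admissible for small $s_0$ and $\eta_0$.

For $\omega\in\{0,1\}^{\mathbb N}$, let $P_\omega$ have effect law

$$G_\omega=U_0+\sum_j\omega_j\rho_j(U_{M_j}-U_0).$$

For small $c_1$, every $P_\omega$ belongs to $\mathcal P$, every $G_\omega$ has mass at least $1/2$ at zero, and $(n_j,\rho_j,\eta_j,M_j)$ satisfies (6) for every $j$.

Changing only $\omega_j$ changes $d_{11}$ by $\rho_jM_j^2/3$. Define

$$A_j(\omega)=P_\omega(|\hat D_{n_j}-D|\ge\rho_jM_j^2/6).$$

By Lemma 1, $A_j(\omega)+A_j(\omega')\ge1/2$ when $\omega$ and $\omega'$ differ only at $j$. If the coordinates of $\omega$ are independent fair bits, then $EA_j\ge1/4$. Since $A_j\le1$, the reverse Fatou lemma gives $E\limsup_jA_j\ge1/4$.

Hence some nonzero $\omega$ has $\limsup_jA_j(\omega)\ge1/4$. Its active set is $\{1,\dots,t\}$. Finally, $\rho_jM_j^2$ is of exact order $\delta_{n_j}(\log n_j)^{-2m}$. □

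### 6.2 Proof of Proposition 1

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$ if $\iota=1$, and the identity otherwise. Its range $V$ has dimension $l-\iota$. We write $\bar u=(u_0,u^\top)^\top$ if $\iota=1$, and $\bar u=u$ otherwise.

*Step 1: choice of design regions.* By (C1), there is a unit vector $\xi_0\in V$ such that $\mathcal Z=\{z:z^\top\xi_0=0\}$ meets $\mathcal O_z$. We may assume that $\xi_0$ is not a multiple of a coordinate vector. This is automatic if $\iota=1$. If $\iota=0$, it is achieved by a small rotation of both $\xi_0$ and the matrix in (C1).

Fix a unit vector $\bar u$. Almost every $z\in\mathcal Z$ has the following two properties.

- Any $t^*$ columns of $\Pi z$ are linearly independent. Indeed, the columns range freely over $V\cap\xi_0^\perp$, which has dimension $l-\iota-1\ge t^*$.
- All entries of $\bar z\bar u$ are nonzero. For $u\ne0$, each $(zu)_j$ is a nonzero linear functional on $\mathcal Z$. For $u=0$, the claim is immediate.

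Both properties are open in $(z,\bar u)$, and the unit sphere is compact. We thus obtain finitely many closed balls $\mathcal B_\alpha\subset\mathcal O_z$ with centers in $\mathcal Z$, and an index $\alpha(\bar u)$ for each $\bar u$, such that

$$\min_j|(\bar z\bar u)_j|\ge c|\bar u|\qquad\text{for }z\in\mathcal B_{\alpha(\bar u)}, \tag{10}$$

$$|\Pi zu|\ge c|u|\qquad\text{for }z\in\mathcal B:=\textstyle\bigcup_\alpha\mathcal B_\alpha\text{ and }u\text{ with at most }t^*\text{ nonzero entries}. \tag{11}$$

Let $\varphi_\alpha$ be a smooth probability density supported in $\mathcal B_\alpha$ and positive at its center. For $\xi\ne0$, let $p_\alpha(\zeta\mid\xi)$ be the density of $z^\top\xi$ when $z\sim\varphi_\alpha$. Its characteristic function at $v$ is the Fourier transform of $\varphi_\alpha$ at $\xi v^\top$. Fourier inversion therefore shows that $p_\alpha$ is jointly smooth for $\xi\ne0$. Also,

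$$p_\alpha(0\mid\theta\xi_0)=\theta^{-q}\int_{\mathcal Z}\varphi_\alpha>0 .$$

Choose $\Omega\in(0,\theta)$ such that all $p_\alpha(\zeta\mid\xi)$ are positive when $\max_j|\zeta_j|\le\Omega$ and $|\xi-\theta\xi_0|\le\Omega$.

*Step 2: proof of (a).* We use a standard band-limited interpolation kernel. Let $\chi_1$ be the convolution of the indicator of $[-\Omega/2,\Omega/2]$ with a smooth even density supported in $[-\Omega/6,\Omega/6]$. Put

$$\Delta=\frac{2\pi}{\Omega},\qquad \chi(\zeta)=\prod_{j=1}^q\chi_1(\zeta_j),\qquad H_1(v)=\frac1\Omega\int\chi_1(s)e^{\mathrm isv}\,ds .$$

The translates of $\chi_1$ by $\Omega\mathbb Z$ sum to one. Hence $H_1(j\Delta)=1(j=0)$ for integers $j$.

Moreover, $\chi_1$ equals one near zero and vanishes near the other points of $\Omega\mathbb Z$. Poisson summation gives

$$\sum_{u\in\Delta\mathbb Z}(v-u)^jH_1(v-u)=1(j=0),\qquad j=0,1,\dots$$

Expanding $Q$ around $v$ proves (a).

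*Step 3: the separating kernels.* Let $A\ge0$ be smooth, positive at $\theta\xi_0$, and supported within distance $\Omega/(2l)$ of that point. Define

$$K_\alpha(z,v)=\varphi_\alpha(z)\,\Omega^{-q}\int_{\mathbb R^l}\cos(\xi^\top v)\frac{A(\xi)\chi(z^\top\xi)}{p_\alpha(z^\top\xi\mid\xi)}\,d\xi ,$$

where the ratio is zero when its numerator is zero. The ratio is smooth and compactly supported in $\xi$, with derivatives bounded uniformly over $z\in\mathcal B_\alpha$. Integration by parts gives, for every $N$,

$$|K_\alpha(z,v)|\le C_N\,1(z\in\mathcal B_\alpha)(1+|v|)^{-N}. \tag{12}$$

Now set $v=zb+e$ and integrate in $z$ with $\xi$ fixed. Apart from $\varphi_\alpha$, the integrand depends on $z$ only through $\zeta=z^\top\xi$, whose density cancels the denominator. Since $H$ is real,

$$\int K_\alpha(z,zb+e)\,dz=H(b)\Phi(e),\qquad \Phi(e)=\int A(\xi)\cos(\xi^\top e)\,d\xi . \tag{13}$$

The right side does not depend on $\alpha$.

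Let $\Lambda_0=\Delta\mathbb Z$ if $\iota=1$, and $\Lambda_0=\{0\}$ otherwise. Take a smooth probability density $\varphi_x$ with compact support in $\mathcal O_x$, and define

$$T_u(w,y)=\varphi_x(x)\sum_{u_0\in\Lambda_0}K_{\alpha(\bar u)}(z,y-\bar z\bar u).$$

By (10) and (12), this series and those in (3) converge absolutely at every $(w,y)$.

*Step 4: proof of (b).* If $\iota=0$, put $\Psi=\Phi$. If $\iota=1$, then $|\mathbf 1^\top\xi|<\Omega$ on the support of $A$. Poisson summation in the direction $\mathbf 1$ then leaves only the zero frequency:

$$\sum_{u_0\in\Lambda_0}\Phi\{e+(a-u_0)\mathbf 1\}=\frac{\Omega}{\sqrt l}\int_VA(\xi)\cos(\xi^\top e)\,d\xi=:\Psi(e).$$

This does not depend on $a$. In either case, normalize $A$ so that $\Psi(0)=1$. Then $\Psi(e)$ is an average of $\cos(\xi^\top e)$ over vectors with $|\xi|\le2\theta$.

Equation (13) and Fubini's theorem give the identity in (b), with

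$$c_P=\int\varphi_x(x)\,E\Psi(\varepsilon_1+x\beta)\,dx .$$

On the event $|\varepsilon_1|\le L$ we have $2\theta|\varepsilon_1+x\beta|\le1/4$. Hence $1\ge c_P\ge\frac34\cos\frac14-\frac14>\frac14$.

*Step 5: proof of (c).* Put $\psi(v)=(1+|v|)^{-l-4}$, and let $z\in\mathcal B$. As $u$ ranges over the lattice points supported on a given set of $t$ coordinates, and $u_0$ over $\Lambda_0$, the points $\bar z\bar u$ are uniformly separated by (11). There are finitely many such coordinate sets, so

$$\sup_{z\in\mathcal B,\ y\in\mathbb R^l}\ \sum_{u\in\Lambda(t,\infty)}\sum_{u_0\in\Lambda_0}\psi(y-\bar z\bar u)\le C. \tag{14}$$

Together with (12), this proves the first assertion of (c).

By (12), $|K_\alpha|\le C\,1(z\in\mathcal B_\alpha)\psi^{3/2}$. The Cauchy–Schwarz inequality and (14) bound the square in (c) by

$$C\varphi_x(x)^2\sum_{u\in\Lambda(t,M)}\sum_{u_0\in\Lambda_0}|u|^4\,1(z\in\mathcal B_{\alpha(\bar u)})\,\psi(y-\bar z\bar u)^2. \tag{15}$$

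Fix $x\in\mathcal O_x$ and values $\bar b,\varepsilon$ of the effects and errors. Then $y-\bar z\bar u=\varepsilon-v$, where $v=\bar z(\bar u-\bar b)-x\beta$. We bound the integral in $z$ of the double sum in (15).

Let $C_1\ge2$ be a large constant. By (14), the terms with $|u|\le C_1(1+|\bar b|)$ contribute at most $C\min(1+|\bar b|,M)^4$. The expectation of this quantity is at most $CM^{(4-k)_+}$.

For the other terms, (10) and (11) imply, when $C_1$ is large enough and $z\in\mathcal B_{\alpha(\bar u)}$, that

$$\min_j|v_j|\ge2c_2|u|,\qquad 2c_2|u|\le|\Pi v|\le C_2|u|,\qquad |u-b|\ge|u|/2 .$$

Put $\mu=\min_j|\varepsilon_j|$. Call such a vector $u$ *matched* if

$$\mu\ge c_2|u|\qquad\text{and}\qquad c_2|u|\le|\Pi\varepsilon|\le(C_2+c_2)|u| .$$

This property does not depend on $z$ or $u_0$.

If $u$ is not matched, then $|\varepsilon-v|\ge c_2|u|$, and so $|u|^4\psi(\varepsilon-v)\le C$. By (14), all these terms together contribute at most $C$.

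For matched $u$, use

$$\psi(\varepsilon-v)^2\le\psi\{\Pi(\varepsilon+x\beta)-\Pi z(u-b)\}\,\psi(\varepsilon-v).$$

The first factor does not depend on $u_0$, and the sum of the second over $u_0$ is bounded. For a unit vector $e_0\in\mathbb R^q$, the map $z\mapsto\Pi ze_0$ is, up to an isometry, an orthogonal projection onto $V$. It sends Lebesgue measure on $\mathcal B$ to a measure whose density is bounded uniformly in $e_0$. The first factor therefore has integral at most $C|u-b|^{-(l-\iota)}$ over $\mathcal B$.

Since $l-\iota=\nu+t$, $\mu\ge c_2|u|$ and $1\le|u|\le M$, the matched terms contribute at most

$$C\sum_{u\text{ matched}}|u|^{4-\nu-t}\le C\mu^{rm}M^{(4-\kappa)_+}\sum_{u\text{ matched}}|u|^{-t}.$$

The lengths of the matched vectors are within a fixed factor of one another, and $\Lambda(t,R)$ has $O(R^t)$ points for $R\ge1$. Thus the last sum is bounded. Choosing one coordinate from each independent block gives $E\mu^{rm}\le L^{rm}$, with $\mu^0=1$.

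Add the three contributions, take expectations and integrate in $x$. Since $\max\{(4-k)_+,(4-\kappa)_+\}=4-\gamma$, this proves (c). □

### 6.3 Proofs of the upper bounds

**Lemma 2** *Assume (C1), and fix a compact set $W\subset\mathcal O$. Suppose that $g$ vanishes for $w\notin W$ and that $I(g^2)<\infty$. Then*

$$E\{\hat I(g)-I(g)\}^2\le CI(g^2)/n\qquad(n\ge n_0),$$

*where $C$ and $n_0$ depend on neither $g$ nor $P\in\mathcal P$. For fixed $P$ and finitely many fixed such functions, the variables $\sqrt n\{\hat I(g)-I(g)\}$ have a joint centered normal limit.*

*Proof* The density $f$ is bounded above and away from zero on a compact neighborhood of $W$. Taylor's formula and the fourth-moment formula for sums of independent variables give, uniformly on $W$,

$$|E\hat f-f|\le Cn^{-2/3},\qquad E(\hat f-f)^4\le Cn^{-4/3}. \tag{16}$$

For large $n$ we also have, on $W$,

$$\Big|\frac1{\tilde f}-\frac1f+\frac{\hat f-f}{f^2}\Big|\le C(\log n)(\hat f-f)^2. \tag{17}$$

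Indeed, if $\tilde f=\hat f$, the left side equals $(\hat f-f)^2/(f^2\hat f)$. Otherwise $|\hat f-f|\ge f/2$, and the bound is immediate.

Let $\bar g(w)=E\{g(w_1,y_1)\mid w_1=w\}$. Its Lebesgue norms satisfy $\|\bar g\|_1\le C\|\bar g\|_2\le CI(g^2)^{1/2}$. Write

$$\hat I(g)=\frac1{n_1}\sum_{i\le n_1}\frac{g(w_i,y_i)}{f(w_i)}+X_n .$$

Condition on the second half of the sample. By (16) and (17), the conditional variance of $X_n$ has expectation $o(n^{-1})I(g^2)$. The conditional mean is $\int\bar g\,(f/\tilde f-1)$. By (16), (17) and Minkowski's inequality, this mean differs from

$$-\int\frac{\bar g}{f}(\hat f-E\hat f)=-\frac1{n-n_1}\sum_{i>n_1}\{\phi_n(w_i)-E\phi_n(w_i)\}$$

by a variable with $L^2$ norm at most $Cn^{-2/3}(\log n)\|\bar g\|_1$. Here $\phi_n$ is the convolution of $\bar g/f$ with the scaled kernel.

Young's inequality gives $E\phi_n(w_1)^2\le CI(g^2)$, which proves the mean square bound. For fixed $P$ and $g$, we have $\phi_n\to\bar g/f$ in $L^2$. Thus $\hat I(g)-I(g)$ equals the centered average of $g/f$ over the first half, minus the centered average of $\bar g/f$ over the second half, plus $o_p(n^{-1/2})$. The central limit theorem completes the proof. □

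We shall also use an elementary inequality. If $c'\ge1/4$, then

$$\Big|\frac{X}{\max(Y,1/8)}-\vartheta\Big|\le8|X-c'\vartheta|+8|\vartheta|\,|Y-c'| . \tag{18}$$

*Proof of Theorem 3* Let $c'=I\{\varphi(w)\cos(\theta y_{(1)})\}$. Since the cosine is 1-Lipschitz,

$$c'\ge E\cos(\theta\varepsilon_{11})-\theta BL\ge\tfrac34\cos\tfrac18-\tfrac14-\tfrac18>\tfrac14 .$$

Integration by parts in the $(1,j)$ entry of $x$ gives

$$I\{\partial_j\varphi(w)\sin(\theta y_{(1)})\}=-\theta\beta_jc' .$$

The functions involved are bounded, so Lemma 2 and (18) give the result. □

*Proof of Theorem 4* Almost surely $b_1$ is supported on $S$. By Proposition 1(a), $H(b_1-u)=0$ unless the lattice point $u$ is also supported on $S$. Hence, for $Q(u)=1$ or $Q(u)=u_ju_{j'}$,

$$\Big|\sum_{u\in\Lambda(t,M)}Q(u)H(b_1-u)-Q(b_1)\Big|\le M^{2-k}\sum_{u\in\Lambda}|u|^k|H(b_1-u)|\le CM^{2-k}(1+|b_1|)^k .$$

Proposition 1(b) now gives

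$$|I(g_0)-c_P|+|I(g_2)-c_PD|\le CM^{2-k}.$$

By Proposition 1(c), $I(g_0^2)\le C$ and $I(|g_2|^2)\le CM^{4-\gamma}$. Since $|D|\le L^2$, Lemma 2 and (18) prove (4).

Under the stated separation, $\hat S\ne S$ implies $|\hat D-D|\ge\lambda_n$. Markov's inequality gives the selection bound. □

*Proof of Theorem 5* After taking contrasts, we may assume that $\iota=0$. We omit the group index. Normality gives $x=z\Gamma+\tilde x$, with $\Gamma$ constant and $\tilde x$ independent of $z$. Thus

$$y=zb'+e,\qquad b'=b+\Gamma\beta,\qquad e=\varepsilon+\tilde x\beta ,$$

where $z,b',e$ are independent and $\operatorname{Cov}(b')=D$.

Put $G=z^\top z$ and $\varrho=|e|^2$. The matrix $zG^{-1/2}$ is a uniformly distributed orthonormal frame, independent of $G$. Given $(G,b',e)$, we may therefore write

$$\tilde b=b'+(\varrho-R)^{1/2}G^{-1/2}U .$$

Here $U$ is uniform on the unit sphere of $\mathbb R^q$, and $R$ is $\varrho$ times an independent $\operatorname{Beta}(\nu_0/2,q/2)$ variable.

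It follows that $EJ>0$ and $E(J\mid\varrho)\le C\min(1,R_0/\varrho)^{\nu_0/2}$. Because $\nu_0\ge4$, we have $E(J\varrho^2)\le CR_0^2$ for every error law. The inverse Wishart matrix $G^{-1}$ has a finite second moment, since $l-q>3$. Hence $E(J|\tilde b|^4)<\infty$. The correction term in (5) also has a finite second moment, because its scalar factor is at most $R_0/\nu_0$.

The representation of $\tilde b$ gives

$$E(J\tilde b)=EJ\,Eb',\qquad E(J\tilde b\tilde b^\top)=EJ\,E(b'b'^\top)+q^{-1}E\{J(\varrho-R)\}\,EG^{-1}.$$

Given $\varrho>0$, the density of $R$ is proportional to $s^{\nu_0/2-1}(\varrho-s)^{q/2-1}$ on $(0,\varrho)$. Integration by parts yields

$$\frac1q\int_0^\varrho1(s\le R_0)s^{\nu_0/2-1}(\varrho-s)^{q/2}\,ds=\frac1{\nu_0}\int_0^\varrho\min(s,R_0)^{\nu_0/2}(\varrho-s)^{q/2-1}\,ds .$$

The case $\varrho=0$ contributes nothing, so

$$q^{-1}E\{J(\varrho-R)\}=\nu_0^{-1}E\{R\min(1,R_0/R)^{\nu_0/2}\}.$$

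Since $R$ is independent of $G$, the correction in (5) removes exactly the contribution of $e$ to $E(J\tilde b\tilde b^\top)$. Thus $\tilde D$ is a smooth function of sample means with finite variances, and its value at their expectations is $D$. The central limit theorem and the delta method finish the proof. □

*Proof of Theorem 6* The distribution $P$ belongs to $\mathcal P(t^*,4,0,1)$, for which $\gamma\ge1$. With $M=n^{1/7}$, bound (4) gives $|\hat D-D|=O_p(n^{-2/7})$. Theorem 3 gives $|\hat\beta-\beta|=O_p(n^{-1/2})$. Both errors are $o_p(n^{-1/4})$ and the nonzero parameters are fixed, which proves (a).

For (b), part (a) allows us to replace $\hat S$ by $S$. Let $\mathcal U\subset\Lambda(t,\infty)$ be the set of all lattice points supported on $S$. The class $\mathcal P(t,4,r,m)$ has $\gamma=4$, so Proposition 1(c) extends to $M=\infty$ by monotone convergence. Hence $I(g_0^2)$ and $I(|g_2|^2)$ are finite, and both series can be integrated term by term.

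Proposition 1(a) and (b) then give the exact identities $I(g_0)=c_P$ and $I(g_2)=c_PD$. Apply the joint limit in Lemma 2 to $g_0$, the entries of $g_2$, and the functions defining $\hat\beta$. Both truncated denominators have limits of at least $1/4$, so the delta method proves (b). □
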